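\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\lagr}{\mathcal{F}}
\newcommand{\En}{\operatorname{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Hybrid Energy-Based Models with a Saturating First Layer:\\
Absorbing Invariant Sets of Optimal Order}
\author{Claude}
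\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid energy-based models (EBMs) use a bounded first hidden activation to confine learned dynamics to an absorbing invariant set. However, the ball certified by Betteti and Laurenti can grow linearly with the gain $\Gamma$ of the deeper layers, and so exponentially with depth. We fix the first layer and determine the correct worst-case order in $\Gamma$. For a softmax or $\tanh$ first layer, one explicit convex set of radius $O(\log\Gamma)$ is absorbing invariant for the gradient dynamics of all deeper layers of gain at most $\Gamma$. This order is optimal unless the first layer is constant. For hard $\tanh$, one set serves all deeper layers, whatever their gain. Both statements are cases of a bound in terms of the decay of the Jacobian of the first activation, which is sharp up to constants for every bounded componentwise activation. The bound extends to strictly dissipative port-Hamiltonian EBMs with a constant structure matrix and, in dimension at most two, with a bounded, locally Lipschitz, uniformly dissipative one. In dimension three and higher, a state-dependent metric can raise the order from $\log\Gamma$ to $\sqrt\Gamma$. For softmax and $\tanh$ models with $C^1$ deeper activations, no continuous strictly dissipative structure matrix raises it further.
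\end{abstract}

\section{INTRODUCTION}
\emph{Energy-based models} (EBMs) generate neural dynamics from a scalar function that decreases along trajectories. The idea goes back to \citet{CG83} and \citet{H84}, and its modern layered forms admit general convex Lagrangians \citep{KH21,K21}. \citet{BL26} adapted these forms to system identification through a \emph{hybrid} architecture, in which only the visible layer evolves in time. Their main result (Theorem~11) provides an absorbing invariant ball when the first hidden activation is bounded, with no growth restriction on the later ones. Their Corollary~12 treats port-Hamiltonian dynamics, at the price of multiplying the radius by the condition number of the structure matrix. The value of such a certificate depends on its size. Their radius adds up the largest forces that the layers can exert, so it can be proportional to the gain $\Gamma$ of the deeper layers and exponential in the depth. They also report that evaluating it is generally intractable.

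The closest later work is that of \citet{BLL26}, who show that the hybrid energy is coercive and certify components of its sublevel sets against bounded inputs. Those sets are built from the whole trained energy and change with the deeper layers. Other port-Hamiltonian identifiers obtain stability from a convex Hamiltonian \citep{R25} or from Hamiltonians designed to have several stable equilibria \citep{N26,H26}. For a single softmax layer, which is the case $\Gamma=0$, the equilibria lie in the convex hull of the stored patterns \citep{R21}. To our knowledge, the distance to which deeper layers can push the long-term dynamics has not been determined. We show that it is governed by the rate at which the first activation saturates. The reason is that the deeper layers exert a large force only near finitely many hyperplanes fixed by the first layer, and only along the normals of those hyperplanes.

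\noindent\textbf{Contributions.}
All orders below refer to a fixed first layer and to $\Gamma\to\infty$. We prove:
\begin{itemize}
\item a necessary and sufficient condition on a componentwise first activation for all its gradient models to have an absorbing invariant set, and closed-form invariant balls of radius $O(\sqrt\Gamma)$ for softmax and $\tanh$ (Propositions~\ref{prop:exist} and~\ref{prop:ball});
\item an absorbing invariant set \emph{common to all deeper layers} of gain at most $\Gamma$, of radius $O(\log\Gamma)$ for softmax and $\tanh$ and $O(1)$ for hard $\tanh$ (Theorem~\ref{thm:main}). This covers constant strictly dissipative structure matrices in every dimension, and bounded, locally Lipschitz, uniformly dissipative ones in dimension at most two. Proposition~\ref{prop:lower} gives matching lower bounds;
\item an $O(\sqrt\Gamma)$ bound, free of any condition number, for softmax and $\tanh$ models with $C^1$ activations and any continuous strictly dissipative structure matrix (Corollary~\ref{cor:ph}). This order is attained in every dimension $n\ge3$ by a smooth metric arbitrarily close to the identity (Proposition~\ref{prop:spiral}).
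\end{itemize}
Section~2 collects the tools and Section~3 states the problem. Section~4 studies what balls can certify. Section~5 proves the main theorem, Section~6 proves its sharpness, and Section~7 concludes.

\section{PRELIMINARIES}
\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms. The closed ball of radius $R$ about the origin is $B_R$, and the \emph{radius} of a compact set $\D$ is $\max_{x\in\D}|x|$. The standard basis vectors are $e_i$, the convex hull is $\co$, and $P_X$ is the orthogonal projection onto a subspace $X$.

\subsection{Clarke calculus}
We use the following facts from \citet[Chapter 2]{C83}. Let $V$ be locally Lipschitz. Its generalized gradient $\partial V(x)$ is the convex hull of the limits of $\nabla V(x_k)$ as $x_k\to x$, where the $x_k$ may be required to avoid any given null set. The map $\partial V$ is locally bounded and has closed graph, and $\nabla V(x)\in\partial V(x)$ when this gradient exists. Generalized gradients commute with multiplication by a real scalar and with the addition of a $C^1$ function. The generalized Jacobian $\partial\Phi$ of a locally Lipschitz map is defined in the same way, and
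\begin{equation}\label{eq:chain}
\partial(V\circ\Phi)(x)\subset\co\{H^\top g:\ H\in\partial\Phi(x),\ g\in\partial V(\Phi(x))\},
\end{equation}
with equality if $\Phi$ is affine and surjective. Along an absolutely continuous curve,
\begin{equation}\label{eq:lie}
\frac{d}{dt}V(x(t))\le\max_{\xi\in\partial V(x(t))}\xi^\top\dot x(t)\qquad\text{for a.e. }t.
\end{equation}

\subsection{Hyperplane arrangements}
\begin{definition}[Flats]\label{def:flat}
Let $u_1,\dots,u_J\in\real^n$ be unit vectors, $J\geq1$. A \emph{flat} is an intersection of some of the hyperplanes $u_j^\perp$, the empty intersection being $\real^n$. We put
\[
\delta=\min\{|P_Xu_j|:\ X\text{ a flat},\ P_Xu_j\ne0\}\in(0,1].
\]
\end{definition}

\section{PROBLEM STATEMENT}
Consider a layered EBM with a linear visible layer and feedforward hidden states. The interaction term between layers $h-1$ and $h$ of its energy cancels the term $(x_{(h)}-b_h)^\top\Psi_h(x_{(h)})$. What remains is the expression~\eqref{eq:energy} below; compare \citet{BLL26}. With zero biases, it is the energy of Theorem~11 of \citet{BL26}.

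\begin{definition}[Hybrid EBM]\label{def:ebm}
For $h=2,\dots,L$, let $\lagr_h:\real^{N_h}\to\real$ be convex and $C^1$, with locally Lipschitz activation $\Psi_h=\nabla\lagr_h$. Write $m=N_2$ and $\Psi=\Psi_2$. For $x\in\real^n$, set
\[
x_{(2)}=Ax+b,\qquad x_{(h)}=W_h\Psi_{h-1}(x_{(h-1)})+b_h\quad(h\ge3).
\]
The \emph{first layer} is $(A,b,\Psi)$, and the rows of $A$ are $a_1^\top,\dots,a_m^\top$. The \emph{deep potential} $G:\real^m\to\real$ is $\sum_{h\ge3}\lagr_h(x_{(h)})$, regarded as a function of $y=\Psi(x_{(2)})$. The energy and the dynamics are
\begin{align}
\En(x)&=\tfrac12|x|^2-\lagr_2(Ax+b)-G(\Psi(Ax+b)),\label{eq:energy}\\
\dot x&\in-Q(x)\,\partial\En(x).\label{eq:dyn}
\end{align}
The \emph{structure matrix} $Q$ is continuous and strictly dissipative, that is, $Q(x)+Q(x)^\top\succ0$ for all $x$. The gradient model is the case $Q=I$.
\end{definition}

For $C^1$ activations, \eqref{eq:dyn} is an ordinary differential equation. In general its right-hand side is upper semicontinuous with nonempty compact convex values. Absolutely continuous solutions therefore exist locally and can be continued as long as they stay bounded \citep[\S7]{F88}. Our upper bounds apply to all solutions. From now on $b_i$ denotes the $i$-th entry of $b$.

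Except in Proposition~\ref{prop:exist}, we assume that $\Psi$ is bounded. Let $K$ be the closure of its range and let $r_0=\max_{y\in K}|A^\top y|$. The \emph{gain} of the deeper layers is the finite number
\[
\max\{\|g\|_\infty:\ g\in\partial G(y),\ y\in K\}.
\]
The matrices in $\partial\Psi$ are symmetric. Hence, if the gain is at most $\Gamma$ and $z=Ax+b$, the chain rule~\eqref{eq:chain} gives
\begin{equation}\label{eq:force}
-\partial\En(x)\subset-x+A^\top\Psi(z)+\co\{A^\top Hg:\ H\in\partial\Psi(z),\ \|g\|_\infty\le\Gamma\}.
\end{equation}

\begin{remark}[Gain and depth]\label{rem:depth}
Let $M_h$ and $\Lambda_h$ bound the norm and the Lipschitz constant of $\Psi_h$ near the states reached from $K$. Then the gain is at most $\sum_{h=3}^LM_h\|W_h\|\prod_{k=3}^{h-1}\Lambda_k\|W_k\|$. This is $e^{O(L)}$ if the weights, the biases, the values $\Psi_h(0)$ and the global Lipschitz constants of the $\Psi_h$ are bounded uniformly in $h$. Scalar linear layers of weight $2$ already have exponential gain.
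\end{remark}

\begin{definition}[Absorbing invariant set]\label{def:abs}
A compact set $\D\subset\real^n$ is \emph{absorbing invariant} for~\eqref{eq:dyn} if
\begin{itemize}
\item[(i)] for every bounded set there is $T$ such that all maximal solutions starting in that set exist for all $t\ge0$ and lie in $\D$ for $t\ge T$;
\item[(ii)] every solution starting in $\D$ remains in $\D$.
\end{itemize}
\end{definition}
This is the uniform, finite-time form of Definition~6 of \citet{BL26}. Such a set contains every bounded orbit defined for all $t\in\real$, as one sees by applying (i) to the orbit itself. In particular, it contains every equilibrium.

\begin{remark}[Sublevel criterion]\label{rem:lyap}
Let $V$ be continuous, radially unbounded and locally Lipschitz near $\{V\ge c\}$. Suppose that $\xi^\top f<0$ whenever $V(x)\ge c$, $\xi\in\partial V(x)$ and $f\in-Q(x)\partial\En(x)$. For each $c'>c$, the triples $(x,\xi,f)$ with $c\le V(x)\le c'$ form a compact set, so $\xi^\top f\le-\alpha<0$ on it. By~\eqref{eq:lie}, a solution starting in $\{V\le c'\}$ enters $\{V\le c\}$ within time $(c'-c)/\alpha$ and never leaves. Thus $\{V\le c\}$ is absorbing invariant.
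\end{remark}

\begin{problem}\label{prob}
Fix the first layer and $Q$. For each model, take the infimum of the radii of its absorbing invariant sets, and let $R^\star(\Gamma)$ be the supremum of this number over all deeper layers of gain at most $\Gamma$. Determine the growth of $R^\star(\Gamma)$, and attain it with a set that depends on the deeper layers only through $\Gamma$.
\end{problem}

A useful test case is the linear deep potential $G(y)=g^\top y$, obtained from $L=3$, $W_3=g^\top$ and $\lagr_3(t)=t$. Its gain is $\|g\|_\infty$. The radius of \citet{BL26} then contains the term $\sup_x|A^\top D\Psi(Ax+b)g|$, which scales linearly with $g$.

\section{SATURATION AND THE LIMITS OF INVARIANT BALLS}
We first quantify where the last term of~\eqref{eq:force} can be large.

\begin{definition}[Saturation profile]\label{def:profile}
The first layer has \emph{profile} $\tau:[0,\infty)\to[0,\infty)$, with \emph{ridges} $(v_j,\beta_j)\in(\real^n\setminus\{0\})\times\real$, $j=1,\dots,J$, if for all $x$, all $H\in\partial\Psi(Ax+b)$ and all $\|g\|_\infty\le1$ one can write
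\[
A^\top Hg=\sum_{j=1}^Jc_jv_j,\qquad|c_j|\le\tau(|v_j^\top x+\beta_j|).
\]
The \emph{saturation scale} is the nondecreasing function
\[
s(\Gamma)=\sup\big(\{1\}\cup\{t\ge1:\ \Gamma\tau(t)\ge t\}\big).
\]
\end{definition}
The scale is finite for all $\Gamma$ exactly when $\tau(t)=o(t)$ as $t\to\infty$. We may assume $J\ge1$, and we apply Definition~\ref{def:flat} to $u_j=v_j/|v_j|$.

\begin{remark}[Standard first layers]\label{rem:profiles}
In each case below, zero vectors $v_j$ are discarded.
\begin{itemize}
\item[(a)] \emph{Componentwise activations.} Let $\Psi(z)_i=\sigma(z_i)$ with $\sigma$ nondecreasing. Then $H$ is diagonal with $H_{ii}\in\partial\sigma(z_i)$. The ridges $(a_i,b_i)$ give the profile $\tau_\sigma(t)=\max(\partial\sigma(t)\cup\partial\sigma(-t))$.
\item[(b)] \emph{Softmax.} With $p=\Psi(z)$ we have $H=\diag(p)-pp^\top$, so
\[
A^\top Hg=\sum_{i<k}p_ip_k(g_i-g_k)(a_i-a_k),\qquad p_ip_k\le e^{-|z_i-z_k|}.
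\]
The ridges $(a_i-a_k,\,b_i-b_k)$ give $\tau(t)=2e^{-t}$ and $s(\Gamma)=\Theta(\log\Gamma)$.
\item[(c)] \emph{Globally Lipschitz $\Psi$.} The ridges $(a_i,b_i)$ give a constant profile and $s(\Gamma)=O(\Gamma)$.
\end{itemize}
\end{remark}

\begin{proposition}[Existence of absorbing invariant sets]\label{prop:exist}
Let $\sigma$ be nondecreasing and locally Lipschitz. All hybrid EBMs with $Q=I$ and componentwise first activation $\sigma$ have an absorbing invariant set if and only if $\sigma$ is bounded and $\tau_\sigma(t)=o(t)$.
\end{proposition}
\begin{proof}
Suppose both conditions hold. Since $\tau_\sigma$ is locally bounded, \eqref{eq:force} shows that every velocity is $-x+o(|x|)$. Remark~\ref{rem:lyap} applies to $V=|x|$ with $c$ large.

For the converse take $n=m=1$, $A=1$, $b=0$. After replacing $\sigma(t)$ by $-\sigma(-t)$ if necessary, the failure occurs at $+\infty$. We find a model and points $t_k\to\infty$ such that $-\partial\En(t_k)$ contains a positive number.
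\begin{itemize}
\item[(i)] Suppose $\sigma$ is unbounded above. Choose points of differentiability $t_k\to\infty$ with $\sigma'(t_k)>0$ and with $y_k=\sigma(t_k)>0$ strictly increasing to infinity. Take $L=3$, $W_3=1$ and a nondecreasing piecewise linear $\Psi_3$ with $\Psi_3(y_k)\ge t_k/\sigma'(t_k)$. Then $-\En'(t_k)=-t_k+y_k+\sigma'(t_k)\Psi_3(y_k)>0$.
\item[(ii)] Suppose $\sigma$ is bounded and $\max\partial\sigma(t_k)\ge ct_k$ for some $c>0$ and $t_k\to\infty$. Take $G(y)=2y/c$. Then $\max(-\partial\En(t_k))\ge t_k+\sigma(t_k)$, which is positive for large $k$.
\end{itemize}
If $0\in\partial\En(t_k)$, then $t_k$ is an equilibrium. Otherwise all velocities near $t_k$ are positive. In both cases some maximal solution stays in $[t_k,\infty)$, so no compact set is absorbing.
\end{proof}

Case (ii) occurs for a smooth bounded $\sigma$: let $\sigma'$ consist of bumps of height $k$ and width $2^{-k}$ at the positive integers $k$. Theorem~11 of \citet{BL26} therefore needs a hypothesis on the Jacobian of $\Psi$, whose boundedness is inferred there from that of $\Psi$. This does not affect softmax or $\tanh$. For these two activations, the next result improves the radius and gives it in closed form.

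\begin{proposition}[Square-root law for balls]\label{prop:ball}
Let $Q=I$ and let the gain be at most $\Gamma$. Put $\kappa=2\log m+2\|b\|_\infty$ if $\Psi$ is softmax, and $\kappa=m/2+\|b\|_1$ if $\Psi$ is $\tanh$.
\begin{itemize}
\item[(i)] Every $B_R$ with $R>r_1:=r_0+\sqrt{\kappa\Gamma}$ is absorbing invariant. Here $r_0=\max_i|a_i|$ for softmax and $r_0\le\sum_i|a_i|$ for $\tanh$.
\item[(ii)] Let $n\ge2$, $\Psi=\tanh$, $a_1\ne0$ and $G(y)=\Gamma y_1$. For large $\Gamma$, every invariant ball $B_R$ satisfies $R^2+r_0R\ge\Gamma\sech^2(1+b_1)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We claim that $\|HAx\|_1=\|H(z-b)\|_1\le\kappa$. For $\tanh$ this follows from $|t|\sech^2t\le|t|/(1+t^2)\le1/2$. For softmax, $\|Hy\|_1\le2\sum_ip_i|y_i|$ for every $y$. Moreover $Hz=H\log p$, because $H$ annihilates constant vectors. The claim follows from $-\sum_ip_i\log p_i\le\log m$. By~\eqref{eq:force}, every velocity $f$ satisfies
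\[
x^\top f\le-|x|^2+r_0|x|+\kappa\Gamma.
\]
This is negative for $|x|>r_1$, and Remark~\ref{rem:lyap} applies.

(ii) If $R<1/|a_1|$, the velocity at $Ra_1/|a_1|$ has component at least $-R-r_0+\Gamma|a_1|\sech^2(1+|b_1|)$ along $a_1/|a_1|$. For large $\Gamma$ this is positive for all such $R$, so $B_R$ is not invariant. If $R\ge1/|a_1|$, there is $x$ with $|x|=R$ and $a_1^\top x=1$. At this point $x^\top f\ge-R^2-r_0R+\Gamma\sech^2(1+b_1)$, while invariance requires $x^\top f\le0$.
\end{proof}

The obstruction in (ii) comes from the shape of the ball. Near $a_1^\perp$, a large sphere is almost parallel to $a_1$, but a large force along $a_1$ still crosses it. To go below $\sqrt\Gamma$, we make the boundary exactly parallel to the force near every ridge.

\section{ADAPTED GAUGES AND ABSORBING INVARIANCE}
The first step separates the force into a small part and a part along the normals of nearby hyperplanes.

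\begin{lemma}[Splitting of the force]\label{lem:split}
Let the first layer have profile $\tau(t)=o(t)$ and let the gain be at most $\Gamma$. For $\varepsilon>0$ put
\begin{equation}\label{eq:w}
\lambda=\frac2\varepsilon\sum_j|v_j|^2,\qquad w_\varepsilon=\max_j\frac{s(\lambda\Gamma)+|\beta_j|}{|v_j|}.
\end{equation}
Then every element of $-\partial\En(x)$ has the form $-x+f_0+f_1$, where
\[
|f_0|\le r_0+\varepsilon|x|,\qquad f_1\in\operatorname{span}\{u_j:\ |u_j^\top x|\le w_\varepsilon\}.
\]
\end{lemma}
\begin{proof}
The vectors of this form make up a convex set. By~\eqref{eq:force}, it is enough to treat $-x+A^\top\Psi(z)+\sum_jc_jv_j$ with $|c_j|\le\Gamma\tau(t_j)$ and $t_j=|v_j^\top x+\beta_j|$. If $|u_j^\top x|>w_\varepsilon$, then $s(\lambda\Gamma)<t_j\le2|v_j||x|$. The definition of $s$ gives $\Gamma\tau(t_j)<t_j/\lambda$, so $|c_jv_j|\le2|v_j|^2|x|/\lambda$. Put these terms and $A^\top\Psi(z)$ into $f_0$, and the other terms into $f_1$.
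\end{proof}

We now seek a Lyapunov function on which $f_1$ has no effect, however large it is.

\begin{definition}[Adapted gauge]\label{def:gauge}
Let $V:\real^n\to\real$ be locally Lipschitz away from the origin, with $V(0)=0$. It is an \emph{adapted gauge} with margin $\mu\in(0,1)$ if for all $x\ne0$ and $\xi\in\partial V(x)$, with $\eta=Q(x)^\top\xi$,
\begin{itemize}
\item[(G1)] $\mu|x|\le V(x)\le|x|/\mu$;
\item[(G2)] $\xi\ne0$ and $\eta^\top x\ge\mu|\eta||x|$;
\item[(G3)] $\eta^\top u_j=0$ whenever $|u_j^\top x|<\mu|x|$.
\end{itemize}
\end{definition}

Condition (G3) is modeled on the convex body that \citet{DI91} introduced for the Skorokhod problem, and which exists for normal reflection. The boundedness of iterated orthogonal projections onto finitely many affine subspaces \citep{ADW84,M96} is a related phenomenon. The next lemma is a quantitative version of that convex body, and we claim no novelty for its existence.

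\begin{lemma}[An explicit gauge for $Q=I$]\label{lem:norm}
For $k=0,\dots,n$ put $\epsilon_k=\frac12(\delta/4)^{n-k}$ and $\gamma_k=(1-\epsilon_k^2)^{-1/2}$. The norm
\begin{equation}\label{eq:norm}
\|x\|_\star=\max_{X\text{ flat}}\gamma_{\codim X}\,|P_Xx|
\end{equation}
satisfies $|x|\le\|x\|_\star\le\frac2{\sqrt3}|x|$. Every subgradient $\xi$ at $x\ne0$ satisfies $\xi^\top x=\|x\|_\star$ and $|\xi|\le\frac2{\sqrt3}$. Moreover $\xi^\top u_j=0$ whenever $|u_j^\top x|<\epsilon_0|x|$.
\end{lemma}
\begin{proof}
The norm bounds hold because $\real^n$ is a flat and $1\le\gamma_k\le2/\sqrt3$. The subgradients are the convex combinations of the vectors $\gamma_{\codim X}P_Xx/|P_Xx|$ over the maximizing flats $X$. It therefore remains to show that $P_Xu_j=0$ when $|x|=1$, $X$ is maximizing and $|u_j^\top x|<\epsilon_0$.

Let $k=\codim X$. From $\gamma_k|P_Xx|\ge1$ we get $k<n$ and $\dist(x,X)\le\epsilon_k$. Suppose $P_Xu_j\ne0$. Then the flat $X'=X\cap u_j^\perp$ has codimension $k+1$, and
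\[
\dist(x,X')\le\epsilon_k+\frac{|u_j^\top P_Xx|}{|P_Xu_j|}\le\epsilon_k+\frac{\epsilon_0+\epsilon_k}\delta\le\frac{3\epsilon_k}\delta.
\]
Consequently $|P_{X'}x|^2(1-\epsilon_k^2)\ge1-10\epsilon_k^2/\delta^2>1-\epsilon_{k+1}^2$. This says that $\gamma_{k+1}|P_{X'}x|>\gamma_k\ge\|x\|_\star$, a contradiction.
\end{proof}

For port-Hamiltonian models the large force acts along the oblique directions $Qu_j$, and the restoring term $-Qx$ must still point inward. We meet both requirements by giving up convexity. The induction over flats follows the pattern of compatible retractions in stratification theory \citep{M12}.

\begin{proposition}[Gauges for constant structure matrices]\label{prop:const}
If $Q$ is constant and $Q+Q^\top\succ0$, an adapted gauge exists.
\end{proposition}
\begin{proof}
\textbf{Oblique projections.} Let $X$ be a flat. If $y\in X^\perp$ and $Qy\in X$, then $y^\top Qy=0$, so $y=0$. Thus $\real^n=X\oplus QX^\perp$. Let $\pi_X$ be the projection onto $X$ along $QX^\perp$. If $X\subset Z$, then $\ker\pi_Z\subset\ker\pi_X$, so $\pi_X\pi_Z=\pi_X$. For $x\in Z\setminus\{0\}$, write $\pi_ZQx=Q(x+y)$ with $y\in Z^\perp$. This vector lies in $Z$ and is therefore orthogonal to $y$. Hence
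\begin{equation}\label{eq:base}
x^\top\pi_ZQx=(x+y)^\top Q(x+y)>0.
\end{equation}

\textbf{Induction hypothesis.} List the nonzero flats as $X_1,\dots,X_M$ in order of nondecreasing dimension. We construct smooth positive functions $V_0,\dots,V_M$ on $\real^n\setminus\{0\}$, positively homogeneous of degree one, such that
\begin{itemize}
\item[(a)] for each $i\le k$, $\nabla V_k\perp QX_i^\perp$ on a neighborhood of $X_i\setminus\{0\}$;
\item[(b)] $\nabla V_k(x)^\top\pi_ZQx>0$ for every flat $Z$ and every $x\in Z\setminus\{0\}$.
\end{itemize}
By~\eqref{eq:base} we can take $V_0=|x|$. For the inductive step, write $V=V_{k-1}$, $X=X_k$, $\pi=\pi_X$ and $d(x)=\dist(x,X)/|x|$. On the open cone $\Omega=\{x:\pi x\ne0\}$ define $h(x)=V(\pi x)-V(x)$.

\textbf{Vanishing of $h$ near other flats.} Let $y\ne0$ belong to a flat $Y\subsetneq X$. By (a), $\nabla V$ is orthogonal to $QY^\perp\supset QX^\perp$ on a ball about $y$. For $x$ near $y$, the segment from $x$ to $\pi x$ lies in this ball and has direction in $QX^\perp$. Hence $h=0$ near $y$.

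Let $\Sigma$ be the union of the flats that do not contain $X$, and let $\Omega_0\subset\Omega$ be the open cone of points near which $h$ vanishes identically. Each of those flats meets $X$ in a proper subflat of $X$. So the unit vectors in $\Sigma\setminus\Omega_0$ form a compact set disjoint from $X$. The same is true of the unit vectors outside $\Omega$. Thus there is $\theta_0>0$ such that
\[
\{d\le\theta_0\}\subset\Omega,\qquad\Sigma\cap\{d\le\theta_0\}\subset\Omega_0.
\]

\textbf{The modification.} Let $0<\theta<\theta_0$. Choose a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\theta,\infty)$, and satisfies $t|\phi'(t)|\le\theta$. This is possible because $\int_0^\theta dt/t$ diverges. Put $\chi=\phi\circ d$ and
\[
V_k=V+\chi h=(1-\chi)V+\chi\,V\circ\pi.
\]
This function is smooth, positive and homogeneous. It equals $V$ near $\Sigma\setminus\{0\}$ and equals $V\circ\pi$ near $X\setminus\{0\}$. Since $X_1,\dots,X_{k-1}\subset\Sigma$, property (a) holds. Property (b) holds when $Z\not\supset X$, and also wherever $d>\theta$.

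It remains to consider $Z\supset X$ and a unit vector $x\in Z$ with $d(x)\le\theta$. Using $\pi\pi_Z=\pi$,
\begin{equation}\label{eq:three}
\nabla V_k(x)^\top\pi_ZQx=(1-\chi)\,\nabla V(x)^\top\pi_ZQx+\chi\,\nabla V(\pi x)^\top\pi Qx+h\,\nabla\chi^\top\pi_ZQx.
\end{equation}
By (b) for $V$, homogeneity and compactness, there is $c>0$ with $\nabla V(y)^\top\pi_YQy\ge c|y|$ for all flats $Y$ and all $y\in Y\setminus\{0\}$. In the following estimates $C$ denotes constants independent of $\theta$. The gradient $\nabla V$ is bounded, and $|x-\pi x|=|(I-\pi)(x-P_Xx)|\le Cd(x)$. Therefore
\[
\nabla V(\pi x)^\top\pi Qx\ge c|\pi x|-C|x-\pi x|\ge c-C\theta,\qquad|h(x)|\le Cd(x).
\]
On the unit sphere, off $X$, we have $|\nabla d|\le1$. Hence $|h\nabla\chi|\le Cd\,|\phi'(d)|\le C\theta$. The right-hand side of~\eqref{eq:three} is thus at least $c-C\theta$, which is positive for small $\theta$. This completes the induction.

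\textbf{Conclusion.} Take $V=V_M$. For small $\mu$, homogeneity and compactness of the unit sphere give (G1) from positivity, (G2) from (b) with $Z=\real^n$, and (G3) from (a) for the flats $u_j^\perp$. If $n=1$, (G3) is vacuous.
\end{proof}

In the plane, $Q$ may depend on the state. We follow the large force across each ridge and join the resulting arcs, in the spirit of the invariant polygons of \citet{CNP13} for reaction networks.

\begin{proposition}[Gauges in the plane]\label{prop:plane}
Let $n\le2$. Suppose that $Q$ is locally Lipschitz and that there are $q_{\max}\geq q_{\min}>0$ with
\begin{equation}\label{eq:unif}
\|Q(x)\|\le q_{\max},\qquad y^\top Q(x)y\ge q_{\min}|y|^2\qquad\text{for all }x,y.
\end{equation}
Then an adapted gauge exists, with a margin depending only on $q=q_{\min}/q_{\max}$ and the $u_j$.
\end{proposition}
\begin{proof}
For $n=1$ take $V=|x|$. For $n=2$ write $x=e^\rho(\cos\varphi,\sin\varphi)$, with polar frame $e_r,e_\varphi$. Let $\varphi_i$ be the angles of the distinct rays of the lines $u_j^\perp$, and let $\Delta\le\pi$ be the smallest angle between two of them. Put $\theta=q^2\Delta/16$, so that $\theta\le\min\{q,\Delta\}/4$.

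\textbf{Level curves.} In the sector $|\varphi-\varphi_i|\le\theta$, let $u=e_\varphi(\varphi_i)$ be the normal to the central ray. There $e_\varphi^\top Qu\ge q_{\min}-\theta q_{\max}\ge q_{\min}/2$. The integral curves of the field $Q(x)u$ are therefore the solutions of
\[
\frac{d\rho}{d\varphi}=\frac{e_r^\top Q(x)u}{e_\varphi^\top Q(x)u},
\]
whose right-hand side is locally Lipschitz and bounded by $2/q$. Let $\varrho(\ell,\varphi)$ be the solution with value $\ell$ at $\varphi_i$. In the gaps between sectors, define $\varrho(\ell,\cdot)$ by affine interpolation. Then $|\varrho-\ell|\le2\theta/q\le1$. The gaps have angular width at least $\Delta/2$, so in them $|\partial_\varphi\varrho|\le8\theta/(q\Delta)=q/2$.

By Gr\"onwall's inequality, the difference quotients of $\varrho$ in $\ell$ are locally bounded above and below by positive constants, uniformly in $\varphi$. Interpolation preserves these bounds. So $\rho=\varrho(\ell,\varphi)$ defines a locally Lipschitz function $\ell(x)$ on $\real^2\setminus\{0\}$. The function $V=e^{\ell}$ satisfies $|x|/e\le V\le e|x|$. At its points of differentiability off the sector boundaries,
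\[
\xi=\nabla V=a\,(e_r-\partial_\varphi\varrho\,e_\varphi),
\]
where $a$ is locally bounded below by a positive constant.

\textbf{Verification.} Let $\eta=Q^\top\xi$. In a gap, $\eta^\top e_r\ge aq_{\min}/2$ and $|\eta|\le2aq_{\max}$, so $\eta^\top e_r\ge q|\eta|/4$. In a sector, $\eta^\top u=\xi^\top Qu=0$, so $\eta=a'\bar e$ with $\bar e=e_r(\varphi_i)$. We have $\xi^\top\bar e\ge a(\cos\theta-2\theta/q)>0$ and $a'\xi^\top\bar e=\xi^\top Q\xi>0$. Thus $a'>0$ and $\eta^\top e_r\ge|\eta|\cos\theta\ge q|\eta|/4$.

The inequality $\eta^\top e_r\ge q|\eta|/4$, the local lower bound on $\xi^\top e_r$, and the equality $\eta^\top u=0$ in the open sectors all pass to limits and convex combinations. They therefore hold for all $\xi\in\partial V(x)$. This gives (G1)--(G3) with $\mu=\sin\theta$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Absorbing invariance at the saturation scale]\label{thm:main}
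Consider the hybrid EBMs with a given first layer and structure matrix, and assume:
\begin{itemize}
\item[(i)] \textbf{saturation}: $\Psi$ is bounded and the first layer has a profile $\tau(t)=o(t)$;
\item[(ii)] \textbf{structure}: either $Q$ is constant with $Q+Q^\top\succ0$, or $n\le2$ and $Q$ is locally Lipschitz and satisfies~\eqref{eq:unif}.
\end{itemize}
There is a constant $C$, depending only on the first layer with its ridges and on $Q$, with the following property. For every $\Gamma\ge0$, there is one compact set
\[
\D_\Gamma\subset B_{C\,s(C\Gamma)}
\]
that is absorbing invariant for all deeper layers of gain at most $\Gamma$, whatever their number, widths and activations.

If $Q=I$, one can take the convex set $\D_\Gamma=\{\|x\|_\star\le R\}$ with $R=\max\{6r_0,\,3(4/\delta)^nw_{1/4}\}$, in the notation of~\eqref{eq:w} and~\eqref{eq:norm}. Every solution then satisfies
\begin{equation}\label{eq:rate}
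\|x(t)\|_\star\le\max\{R,\ e^{-t/2}\|x(0)\|_\star\}.
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:const} or~\ref{prop:plane} provides an adapted gauge $V$ with margin $\mu$. Neither $V$ nor $\mu$ depends on $\Gamma$ or on the deeper layers. Apply Lemma~\ref{lem:split} with $\varepsilon=\mu/4$, and put
\[
\bar r=\max\{4r_0,\,2w_{\mu/4}\}/\mu,\qquad\D_\Gamma=\{V\le\bar r/\mu\}.
\]
If $V(x)\ge\bar r/\mu$, then $|x|\ge\bar r$ by (G1), so $w_{\mu/4}<\mu|x|$. Let $\xi\in\partial V(x)$ and $\eta=Q(x)^\top\xi$. By (G3), $\eta^\top f_1=0$. By (G2), every velocity $f=Q(x)(-x+f_0+f_1)$ then satisfies
\[
\xi^\top f=\eta^\top(-x+f_0)\le|\eta|\Big(-\mu|x|+r_0+\frac\mu4|x|\Big)\le-\frac\mu2|\eta||x|<0.
\]
By Remark~\ref{rem:lyap}, $\D_\Gamma$ is absorbing invariant. Its radius is at most $\bar r/\mu^2$. Since $s$ is nondecreasing and at least $1$, this is at most $Cs(C\Gamma)$.

Now let $Q=I$ and take $\varepsilon=1/4$. If $\|x\|_\star\ge R$, then $\epsilon_0|x|\ge\frac{3\sqrt3}4w_{1/4}>w_{1/4}$. Lemma~\ref{lem:norm} gives $\xi^\top f_1=0$ for every subgradient $\xi$ of $\|\cdot\|_\star$ at $x$, and
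\[
\xi^\top f\le-\|x\|_\star+\frac2{\sqrt3}\Big(\frac16+\frac14\Big)\|x\|_\star\le-\frac12\|x\|_\star.
\]
Together with~\eqref{eq:lie}, this proves~\eqref{eq:rate}.
\end{proof}

For softmax and $\tanh$, Theorem~\ref{thm:main} gives a radius $O(\log\Gamma)$. Under the uniform bounds of Remark~\ref{rem:depth} this is $O(L)$. For hard $\tanh$, $\sigma(t)=\max\{-1,\min\{t,1\}\}$, we have $s\equiv1$ and $\D_\Gamma$ does not depend on $\Gamma$. Once the first layer and $Q$ are fixed, the certificate then survives any training of the deeper layers.

\begin{remark}[Online updates and inputs]
The proof uses only the splitting of Lemma~\ref{lem:split} at each instant, and its bound on $\xi^\top f$ does not involve $G$. So the deeper layers may change along a trajectory, provided that their gain stays at most $\Gamma$. An additive input $Q(x)\iota(t)$ with $|\iota(t)|\le\bar\iota$ is covered by replacing $r_0$ with $r_0+\bar\iota$.
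\end{remark}

For an arbitrary state-dependent $Q$, we combine Proposition~\ref{prop:ball} with the coercivity argument of \citet{BLL26}. This removes the factor $q_{\max}/q_{\min}$ from Corollary~12 of \citet{BL26} and lowers the order to $\sqrt\Gamma$.

\begin{corollary}[General port-Hamiltonian EBMs]\label{cor:ph}
Let $\Psi$ be softmax or $\tanh$, let the deeper activations be $C^1$, and let the gain be at most $\Gamma$. Let $\omega$ be the $\ell^1$-diameter of $K$, which is at most $2$ for softmax and $2m$ for $\tanh$. Then some sublevel set of $\En$, of radius at most
\[
3r_0+\sqrt{\kappa\Gamma}+\sqrt{2\omega\Gamma+2},
\]
is absorbing invariant for every continuous $Q$ with $Q(x)+Q(x)^\top\succ0$ for all $x$.
\end{corollary}
\begin{proof}
The function $x\mapsto\lagr_2(Ax+b)$ is $r_0$-Lipschitz. Since $K$ is convex, $G$ varies by at most $\omega\Gamma$ on $K$. Hence $\En$ is radially unbounded. By Proposition~\ref{prop:ball}, its critical points lie in $B_{r_1}$. Put $c=1+\max_{B_{r_1}}\En$. On $\{\En\ge c\}$ we have $-\nabla\En^\top Q\nabla\En<0$, so $\{\En\le c\}$ is absorbing invariant by Remark~\ref{rem:lyap}. Comparing a point $x$ of this set with a maximizer of $\En$ on $B_{r_1}$ gives
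\[
\tfrac12|x|^2-\tfrac12r_1^2-r_0(|x|+r_1)-\omega\Gamma\le1.
\]
Equivalently, $(|x|-r_0)^2\le(r_0+r_1)^2+2\omega\Gamma+2$, which implies the bound.
\end{proof}

\section{SHARPNESS ON EXPLICIT MODELS}
\noindent\textbf{Setting.}
We test the upper bounds on two families of models. The first has a linear deep potential and a distant equilibrium. The second has a spiral potential and a distant connecting orbit. An absorbing invariant set must contain these objects, so the lower bounds apply to sets of any shape, even if they are chosen separately for each model.

\medskip\noindent\textbf{Distant equilibria.}
Equilibria do not depend on $Q$, so the next result holds for every structure matrix.

\begin{proposition}[Optimality of the saturation scale]\label{prop:lower}
In each case below, the bound holds for all $\Gamma\ge1$, with a constant $C$ that depends only on the first layer.
\begin{itemize}
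\item[(i)] If $\Psi$ is bounded and componentwise, $A\ne0$, and $s$ is the scale of $\tau_\sigma$, then $R^\star(\Gamma)\ge s(\Gamma/C)/C-C$.
\item[(ii)] If $\Psi$ is softmax and $A$ has two distinct rows, then $R^\star(\Gamma)\ge(\log\Gamma)/C-C$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Assume $a_1\ne0$ and put $C_0=(1+|b_1|+r_0|a_1|)/|a_1|^2$. Let $t\ge1$ satisfy $(\Gamma/C_0)\tau_\sigma(t)\ge t$, and choose $t'\in\{t,-t\}$ with $\tau_\sigma(t)\in\partial\sigma(t')$. The map
\[
x\mapsto\frac{t'-b_1}{|a_1|^2}\,a_1+P_{a_1^\perp}A^\top\Psi(Ax+b)
\]
is continuous with bounded image, so it has a fixed point $x$ by Brouwer's theorem. At this point $a_1^\top x+b_1=t'$ and $x-A^\top\Psi(Ax+b)=\nu a_1$ with $|\nu|\le C_0t$. Take $G(y)=\nu y_1/\tau_\sigma(t)$, whose gain is at most $\Gamma$. The equality case of~\eqref{eq:chain} gives
\[
\partial\En(x)=\nu a_1-\frac\nu{\tau_\sigma(t)}\,\partial\sigma(t')\,a_1\ni0.
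\]
So $x$ is an equilibrium, and $|x|\ge(t-|b_1|)/|a_1|$. Taking the supremum over $t$ gives $R^\star(\Gamma)\ge(s(\Gamma/C_0)-1-|b_1|)/|a_1|$. This inequality is trivial if no such $t$ exists.

(ii) Assume $a_1\ne a_2$. For $t\ge0$ put $\bar p=(1+t)e_1-te_2$, $x=A^\top\bar p$, $p=\Psi(Ax+b)$ and $g_i=\bar p_i/p_i$. Then $p^\top g=1$, so $(\diag(p)-pp^\top)g=\bar p-p$. For $G(y)=g^\top y$ we obtain
\[
\nabla\En(x)=x-A^\top p-A^\top(\bar p-p)=0.
\]
Since $p_i\ge e^{-2\|Ax+b\|_\infty}/m$, we have $\|g\|_\infty\le e^{C_1(1+t)}$ for a constant $C_1>0$. Also $|x|\ge t|a_1-a_2|-|a_1|$. For $\Gamma\ge e^{C_1}$ take $t=(\log\Gamma)/C_1-1$. Smaller $\Gamma$ are covered by enlarging $C$.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} give the orders in Table~\ref{tab}. They also show, for a bounded componentwise $\sigma$ with $A\neq0$ and $Q$ as in the theorem, that one compact set serves all deeper layers if and only if $\sigma$ is constant near $+\infty$ and near $-\infty$. Indeed, this is exactly the condition for $s$ to be bounded.

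\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
First activation & $R^\star(\Gamma)$\\
\midrule
hard $\tanh$ & $O(1)$\\
$\operatorname{erf}$ & $\Theta(\sqrt{\log\Gamma})$\\
$\tanh$, logistic, softmax & $\Theta(\log\Gamma)$\\
$\arctan$ & $\Theta(\Gamma^{1/3})$\\
\bottomrule
\end{tabular}
\caption{Worst-case radius as $\Gamma\to\infty$, for $Q$ as in Theorem~\ref{thm:main} and a fixed first layer with $A\ne0$ (with two distinct rows for softmax).}
\label{tab}
\end{table}

\medskip\noindent\textbf{A distant connecting orbit.}
Hypothesis (ii) of Theorem~\ref{thm:main} cannot be relaxed to~\eqref{eq:unif} alone. In dimension three, a state-dependent metric can turn rotation around a flat into motion along it. This is the mechanism of the nonholonomic integrator \citep{B83}, which we realize here within a gradient flow.

\begin{proposition}[Square-root law for state-dependent metrics]\label{prop:spiral}
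Let $n\ge3$ and $b=0$. Let the first layer be $\tanh$ with rows $e_1,e_2$, or softmax with rows $e_1,e_2,0$. There are smooth symmetric matrix fields $Q$, independent of $\Gamma$ and uniformly as close to $I$ as desired, for which $R^\star(\Gamma)\ge c\sqrt\Gamma$ for some $c>0$ and all large $\Gamma$. The models that give this bound have four layers and smooth activations.
\end{proposition}
\begin{proof}
\textbf{The metric.} Let $(r,\varphi)$ be polar coordinates for $\bar x=(x_1,x_2)$. Fix a smooth $\chi(\bar x)$ that is supported in $3/4<r<3$ and equals $1$ near the annulus $1\le r\le2$. For $\varepsilon\in(0,1]$ put $\alpha=\varepsilon\chi\nabla\varphi\in\real^2$ and
\[
Q(x)=\begin{pmatrix}I_2&\alpha\\ \alpha^\top&1+|\alpha|^2\end{pmatrix}\oplus I_{n-3}.
\]
This field is smooth, satisfies~\eqref{eq:unif}, and tends to $I$ uniformly as $\varepsilon\to0$. Suppose that $\En(x)=U(\bar x)+\frac12\sum_{i\ge3}x_i^2$ when $\bar x$ is near the annulus. Then $\dot{\bar x}=-\nabla U-\alpha x_3$ and $\dot x_3=\alpha^\top\dot{\bar x}-x_3$ there, that is,
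\begin{equation}\label{eq:polar}
\dot r=-\partial_rU,\qquad r^2\dot\varphi=-\partial_\varphi U-\varepsilon x_3,\qquad\dot x_3=\varepsilon\dot\varphi-x_3.
\end{equation}

\textbf{The orbit.} Put $\zeta(r)=\frac12(r-1)(2-r)$ and $\nu(r)=\zeta(r)/(r-\frac12)$. Since $1-\zeta'=r-\frac12$, we have $\nu\zeta'=\nu-\zeta$. For $N\ge1$ and $3/4\le r\le3$ define
\begin{gather*}
U_1(r)=-N\big(r^2\nu(r)+\varepsilon^2\zeta(r)\big),\qquad U_0(r)=\int_1^r\big(NU_1(t)-\nu(t)\big)\,dt,\\
U=U_0(r)+U_1(r)\sin(\varphi-Nr).
\end{gather*}
Then $U$ and $\nabla U$ are $O(N^2)$. On the spiral $\varphi=Nr$ we have $\partial_rU=-\nu$ and $\partial_\varphi U=U_1$. Let $r(t)$ solve $\dot r=\nu(r)$ with $r(0)=3/2$, so that $1<r(t)<2$ for all $t\in\real$. Set
\[
\varphi=Nr,\qquad x_3=\varepsilon N\zeta(r),\qquad x_i=0\quad(i>3).
\]
The first equation of~\eqref{eq:polar} holds by construction. The second reads $r^2N\nu=-U_1-\varepsilon^2N\zeta$, and the third reads $\nu\zeta'=\nu-\zeta$, so both hold. This is a bounded orbit defined for all time, and $x_3(0)=\varepsilon N/8$.

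\textbf{The deep potential.} The vector $Ax$ depends only on $\bar x$. Hence so does
\[
k(\bar x)=\chi(\bar x)\big(\tfrac12|\bar x|^2-\lagr_2(Ax)-U(\bar x)\big),
\]
which is smooth and compactly supported. The first two components of $\Psi(Ax)$ define a diffeomorphism $\psi$ from $\real^2$ onto an open square or triangle. Let $G(y)=k(\psi^{-1}(y_1,y_2))$, extended by zero. This function is smooth on $\real^m$, and $\|\nabla G\|_\infty\le CN^2$ with $C$ independent of $N$. With this $G$, the energy~\eqref{eq:energy} has the form assumed above.

\textbf{Realization by convex layers.} Choose a smooth compactly supported $k_0$ that equals $G(y)-\frac12|y|^2$ near $K$. On $\real^m\times\real$ put
\[
\lagr_3(y,t)=\tfrac12(|y|^2+t^2)+\theta\,k_0(y)\sin t,
\]
which is convex for small $\theta>0$. Take $W_3y=(y,0)$, $W_4=\theta^{-1}e_{m+1}^\top$, $\lagr_4(t)=t$ and zero biases. Then $\lagr_3(x_{(3)})=\frac12|y|^2$ and $x_{(4)}=k_0(y)$, so the deep potential equals $G$ near $K$. This model has gain at most $CN^2$, and each of its absorbing invariant sets has radius at least $\varepsilon N/8$. Take $N=\sqrt{\Gamma/C}$.
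\end{proof}

\section{CONCLUSIONS}
For a fixed bounded componentwise or softmax first layer, and a structure matrix as in Theorem~\ref{thm:main}, the worst-case size of an absorbing invariant set is given by the saturation scale. For softmax and $\tanh$ this replaces a radius linear in the gain by a logarithmic one, and for hard $\tanh$ it removes the deeper layers from the certificate. State-dependent metrics in dimension at least three behave differently: for softmax and $\tanh$ models with $C^1$ activations, the worst-case order becomes $\sqrt\Gamma$.

The optimality proved here concerns the dependence on $\Gamma$. The constants depend on the angles between the ridges and can be large, as the factor $(4/\delta)^n$ shows, and those of Proposition~\ref{prop:const} are not explicit. At moderate gain the ball of Proposition~\ref{prop:ball} may be the smaller certificate for a gradient model, and its intersection with $\D_\Gamma$ is again absorbing invariant. Better dependence on the first layer, and structure matrices whose symmetric part is only semidefinite, are left for future work.

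\end{document}
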